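\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gE}{\mathrm{E}}
\newcommand{\gO}{\mathrm{O}}
\newcommand{\EE}{\mathbb{E}_{\mathrm{E}}}
\newcommand{\EO}{\mathbb{E}_{\mathrm{O}}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\title{The Proximal Surrogate Index Revisited:\\ A Short Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the identification theorem of \citet{hung},
which recovers a long-term treatment effect from two incomplete samples
and two proxies of a hidden confounder.
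The proof covers the outcome bridge, surrogate bridge, and multiply robust
forms of the theorem.
It works in the pooled population, where an outcome residual and a signed
sampling weight are conditionally uncorrelated.
Each bridge function makes the conditional mean of one of them vanish,
and multiple robustness follows from one algebraic identity.
We also state the conditions that the original proof uses beyond its printed
hypotheses, and show by finite examples that they cannot be omitted.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Experiments often end before the outcome of interest is realized.
The surrogate index of \citet{athey} fills the gap with a prediction from
short-term outcomes, learned in a second sample that need not record the
treatment.
\citet{hung}, henceforth HC, extend this method to allow a hidden confounder
for which two proxies are available.

\paragraph{Challenges}
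No unit reveals both its treatment and its long-term outcome, and no unit
reveals the confounder.
A proof of identification must therefore pass from the proxies to the
confounder, from one sample to the other, and from the experiment as a whole
to each of its arms.

\paragraph{Existing Approaches}
HC make these moves one at a time, by manipulating iterated integrals and
conditional densities.
They do so once for an outcome bridge function and again for a surrogate
bridge function.
They then check a multiply robust formula in four cases.
We know of no other proof of their result.

\paragraph{Research Question}
We ask whether a single property of the model accounts for all three formulas.

\paragraph{Our Contributions}
We prove HC's main result, their Theorems 1--3, from such a property.
Given the confounder, the surrogates and the covariates, an outcome residual
$\rho$ has a mean that does not depend on the sample, the experimental arm,
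or the observed surrogate-aligned proxy.
It is therefore conditionally uncorrelated with a signed weight $\omega_a$
built from those variables.
The outcome bridge centers $\rho$, and the surrogate bridge centers $\omega_a$.
Apart from the usual propensity score term, the bias of the multiply robust
formula in arm $a$ is $\E[\omega_a\rho]$.
Each theorem then takes a few lines, using only iterated expectations and
the chain rule for conditional independence.
We do not revisit HC's estimation theory.

\paragraph{Related Literature}
The ingredients come from three lines of work.
The first is proximal inference.
Using completeness to lift an observed bridge equation to a latent one is the
method of \citet{miao} and \citet{cui}; see \citet{kallus} for an alternative.
We repeat that short step in full.

The second is data combination.
\citet{imbens} prove the closest analogues of the three theorems, with the
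treatment observed in both samples.
\citet{ghassami} and \citet{su} treat related designs.
Writing a density ratio equation as a conditional moment restriction is a known
device for estimation; see \citet[Section 4.2]{imbens} and
\citet[Proposition 1]{liu}, whose signed weight closely resembles ours.
We use it at the latent level as well, which is what removes the density
calculations.
Deducing surrogacy from exclusion and unconfoundedness is also standard
\citep{athey,kallusmao}, and HC take this step too.

The third is double robustness.
Biases of product form are familiar from augmented inverse probability
weighting \citep{robins}.
They are studied in general by \citet{rotnitzky}, and for inverse problems by
\citet{bennett}.
Our contribution is to arrange these ideas so that one lemma does the work of
HC's separate calculations.

\paragraph{Organization of the Paper}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:original} reviews
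the original argument.
Section~\ref{sec:id} states the results, and Section~\ref{sec:conclusion}
summarizes.
Appendix~\ref{app:proofs} contains the whole proof.
Appendix~\ref{app:examples} gives the counterexamples, which the proof does
not use.

\section{Setup and Notation}\label{sec:setup}

A unit belongs to the experimental sample ($G=\gE$) with probability
$\pi_0\in(0,1)$, and otherwise to the observational sample ($G=\gO$).
It has a binary treatment $A$, surrogates $S$, a long-term outcome $Y$,
covariates $X$, proxies $W$ and $Z$, and a hidden confounder $U$.
We see $(A,W,S,X)$ when $G=\gE$, and $(Y,Z,W,S,X)$ when $G=\gO$.
The symbols $P$ and $\E$ refer to the pooled population, and a subscript $\gE$
or $\gO$ indicates conditioning on $G$.
Throughout,
\[
  V\equiv(U,S,X).
\]

The potential outcomes satisfy $S=S(A)$, $Y(a)=Y(a,S(a))$ and $Y=Y(A)$.
The target is
\[
  \tau_0\equiv\EE[Y(1)-Y(0)].
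\]
The propensity score $e_0(X)\equiv P_{\gE}(A=1\mid X)$ takes values in $(0,1)$,
and we put $p_1\equiv e_0$ and $p_0\equiv1-e_0$.
The letters $h$ and $q_a$ denote functions of $(W,S,X)$ and of $(Z,S,X)$,
whose arguments we usually omit.
Let $\bar h^{(h)}(a,X)\equiv\EE[h\mid A=a,X]$.

We adopt the regularity conventions implicit in HC.
All spaces are standard Borel, and evaluating a potential outcome process at a
point is jointly measurable.
The letter $f$ denotes densities with respect to products of fixed
$\sigma$-finite measures.
The variables $Y(a)$ and $h$, and the integrands in the theorems, are integrable.
Under $P_{\gO}$, the product $q_aY$ is integrable, and $h$, $q_a$ and
$\EO[Y\mid V]$ are square-integrable.
Functions of $X$ are treated as constants when we condition on $X$, so no
uniform bound on propensity scores is needed.

We use the chain rule for conditional independence \citep{dawid}:
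\begin{equation}\label{eq:chain}
  B\ind(C,C')\mid F
  \quad\Longleftrightarrow\quad
  B\ind C\mid F\ \text{ and }\ B\ind C'\mid(C,F).
\end{equation}

\section{The Original Proof and Its Limitations}\label{sec:original}

\subsection{Identification One Sample at a Time}

For the outcome bridge, HC derive a latent equation in the observational
sample, carry it to the experiment, and reach the mean potential outcome
through a chain of thirteen equalities.
For the surrogate bridge, they relate an observed density ratio to a latent one
in eight steps, and reach the same mean in nine more.
Four further computations give multiple robustness.
Much of this repeats one fact, that the laws of $Y$ and of $W$ given $V$ stay
fixed as the sample and the arm change.
We prove that fact once, as Lemma~\ref{lem:sep}.

\subsection{Limitations of the Printed Hypotheses}\label{sec:reading}

Read literally, HC's statements are false, because their proof uses more than
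is printed.
We prove them under the hypotheses that their proof uses.
The differences are as follows.
\begin{enumerate}
\item \emph{Randomization.}
HC use that $A\ind Y(a,s)\mid(U,X,G=\gE)$, saying that it follows from their
Assumptions 2 and 4.
It holds in the randomized experiment they have in mind, but it does not follow
from those assumptions, so we assume it.
\item \emph{Completeness.}
Their Assumptions 8 and 10 are printed for functions of $U$ and applied to
functions of $V$.
The condition on $Z$ is needed within the observational sample.
\item \emph{Overlap.}
Their Assumption 6 gives overlap in $(U,X)$.
Transporting the outcome bridge uses overlap in $V$.
\item \emph{Inherited hypotheses.}
Their proof of Theorem 1(2) invokes Theorem 1(1), and their proof of
Theorem 2(1) invokes $W\ind G\mid(U,X)$.
Their Theorem 3 relies on Theorems 1 and 2.
We list these hypotheses where they are used.
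\end{enumerate}
Appendix~\ref{app:examples} shows that none of these amendments can be omitted.
In the other direction, we never use HC's Assumption 3, on unconfoundedness in
the observational sample.

\section{Identification via Pooling}\label{sec:id}

The first four assumptions correspond to HC's Assumptions 2, 4, 5 and 6.

\begin{assumption}[No Direct Effect]\label{as:nde}
For every $s$, $Y(0,s)=Y(1,s)$. We write $Y_s$ for the common value.
\end{assumption}

\begin{assumption}[Unconfoundedness in the Experimental Sample]\label{as:exp}
Under $P_{\gE}$, for every $a$ and $s$,
\[
  A\ind Y(a)\mid X,\qquad
  A\ind Y_s\mid(U,X),\qquad
  S\ind(Y_{s'})_{s'}\mid(A,U,X).
\]
\end{assumption}

\begin{assumption}[Proxies]\label{as:proxy}
$Y\ind Z\mid(V,G)$ and $W\ind(A,S,Z)\mid(U,X,G)$.
\end{assumption}

\begin{assumption}[Transportability]\label{as:trans}
(a) $W\ind G\mid(U,X)$. (b) $Y\ind G\mid V$.
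\end{assumption}

Give each unit a label that records its sample, together with $A$ if it is
experimental and $Z$ if it is observational:
\[
  L\equiv\bigl(G,\ \one{G=\gE}A,\ \one{G=\gO}Z\bigr).
\]

\begin{lemma}[Irrelevance of the Label]\label{lem:sep}
Under Assumptions~\ref{as:proxy} and \ref{as:trans}(a), $W\ind L\mid V$.
Under Assumptions~\ref{as:nde}--\ref{as:trans}, also $Y\ind L\mid V$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Define two sampling weights,
\[
  \alpha_a\equiv\frac{\one{G=\gE,\,A=a}}{\pi_0\,p_a(X)},\qquad
  \beta\equiv\frac{\one{G=\gO}}{1-\pi_0}.
\]
Weighting $P$ by $\beta$ gives $P_{\gO}$.
Weighting it by $\alpha_a$ gives the law that draws $X$ from the experiment and
everything else from arm $a$ given $X$.
The first condition of Assumption~\ref{as:exp} gives
\begin{equation}\label{eq:rand}
  \EE[Y\mid A=a,X]=\EE[Y(a)\mid X],
  \qquad\text{and hence}\qquad
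  \E[\alpha_aY]=\EE[Y(a)].
\end{equation}

For any $h$ and $q_a$, define the \emph{residual} and the \emph{signed weight}
\[
  \rho\equiv Y-h,\qquad \omega_a\equiv\beta q_a-\alpha_a .
\]
Applying Lemma~\ref{lem:sep} to $Y$ and to $h$ separately gives
\begin{equation}\label{eq:mean}
  \E[\rho\mid V,L]=\E[\rho\mid V].
\end{equation}
Since $\omega_a$ is a function of $(V,L)$, it follows that
\begin{equation}\label{eq:product}
  \E[\omega_a\rho\mid V]=\E[\omega_a\mid V]\;\E[\rho\mid V].
\end{equation}
Each bridge function will make one factor on the right vanish.

\subsection{Identification via Outcome Bridge Function}

\begin{assumption}[Outcome Bridge Function]\label{as:h}
Some $h_0(W,S,X)\in L_2(P_{\gO})$ satisfies $\EO[Y-h_0\mid Z,S,X]=0$.
\end{assumption}

\begin{assumption}[Completeness of $Z$]\label{as:cz}
If $g(V)\in L_2(P_{\gO})$ and $\EO[g(V)\mid Z,S,X]=0$, then $g(V)=0$
$P_{\gO}$-almost surely.
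\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$P(G=\gO\mid V)>0$ almost surely.
\end{assumption}

\begin{theorem}[Identification via Outcome Bridge Function]\label{thm:h}
Let $h_0$ be any function as in Assumption~\ref{as:h}, and let
$\bar h_0\equiv\bar h^{(h_0)}$.
\begin{enumerate}
\item Under Assumptions~\ref{as:proxy} and \ref{as:cz},
$\EO[Y\mid V]=\EO[h_0\mid V]$.
\item Under Assumptions~\ref{as:proxy}, \ref{as:trans}, \ref{as:cz} and
\ref{as:overlap}, $\EE[Y\mid V]=\EE[h_0\mid V]$.
\item Under Assumptions~\ref{as:nde}--\ref{as:overlap},
$\EE[Y(a)\mid X]=\bar h_0(a,X)$, and
\[
  \tau_0=\EE\bigl[\bar h_0(1,X)-\bar h_0(0,X)\bigr]
  =\EE\left[\frac{Ah_0}{e_0(X)}-\frac{(1-A)h_0}{1-e_0(X)}\right].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:h}.
\end{proof}

\begin{remark}
In Parts 1 and 2, HC hold $S$ fixed and integrate $h_0$ against the law of $W$
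given $(U,X,G)$.
This is the same quantity, because $W\ind S\mid(U,X,G)$.
\end{remark}

\subsection{Identification via Surrogate Bridge Function}

For $R=W$ or $R=U$, consider the equation
\begin{equation}\label{eq:ratio}
  \EO[q_a\mid R,S,X]
  =\frac{f(R,S\mid A=a,X,G=\gE)\,f(X\mid G=\gE)}{f(R,S,X\mid G=\gO)}.
\end{equation}
As usual for a density ratio, the equation includes the requirement that the
numerator vanish almost everywhere that the denominator does.

\begin{assumption}[Surrogate Bridge Function]\label{as:q}
For $a=0,1$, some $q_{a,0}(Z,S,X)\in L_2(P_{\gO})$ satisfies \eqref{eq:ratio}
with $R=W$.
\end{assumption}

\begin{assumption}[Completeness of $W$]\label{as:cw}
If $g(V)\in L_2(P)$ and $\E[g(V)\mid W,S,X]=0$, then $g(V)=0$ almost surely.
\end{assumption}

\begin{theorem}[Identification via Surrogate Bridge Function]\label{thm:q}
Let $q_{0,0}$ and $q_{1,0}$ be any functions as in Assumption~\ref{as:q}.
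\begin{enumerate}
\item Under Assumptions~\ref{as:proxy}, \ref{as:trans}(a) and \ref{as:cw},
$q_{a,0}$ satisfies \eqref{eq:ratio} with $R=U$.
\item Under Assumptions~\ref{as:nde}--\ref{as:trans} and \ref{as:cw},
$\EE[Y(a)]=\EO[q_{a,0}Y]$, and so $\tau_0=\EO[(q_{1,0}-q_{0,0})Y]$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:q}.
\end{proof}

\begin{remark}\label{rem:reading}
HC print the completeness of $W$ without conditioning on $G$, as we do.
Their proof applies it under $P_{\gO}$, which requires the ratio in
\eqref{eq:ratio} with $R=U$ to exist and to lie in $L_2(P_{\gO})$.
Theorems~\ref{thm:q} and \ref{thm:mr} hold under that reading too, as
Appendix~\ref{app:q} shows.
The pooled reading needs no condition on the latent ratio.
\end{remark}

\subsection{Multiply Robust Identification}

Let $\eta=(e,h,\bar h,q_0,q_1)$ be working functions, with $0<e(X)<1$, and let
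\[
  \varphi(\eta)\equiv\frac{\one{G=\gE}}{\pi_0}
  \left\{\frac{(A-e(X))\,(h-\bar h(A,X))}{e(X)(1-e(X))}
  +\bar h(1,X)-\bar h(0,X)\right\}
  +\beta\,(q_1-q_0)(Y-h).
\]

\begin{theorem}[Multiply Robust Identification]\label{thm:mr}
Suppose that
\begin{enumerate}
\item[(i)] $h=h_0$ and the hypotheses of Theorem~\ref{thm:h}(3) hold, or
$(q_0,q_1)=(q_{0,0},q_{1,0})$ and the hypotheses of Theorem~\ref{thm:q}(2)
hold; and
\item[(ii)] $e=e_0$ or $\bar h=\bar h^{(h)}$.
\end{enumerate}
Then $\E[\varphi(\eta)]=\tau_0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mr}.
\end{proof}

\begin{remark}
The two choices in (i) and the two in (ii) give exactly HC's four cases.
Only the bridge named in (i) has to exist, and it need not be unique.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In the pooled population, the outcome bridge and the surrogate bridge are two
ways of making the product \eqref{eq:product} vanish.
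This accounts for all three of HC's identification formulas.
It also explains why their four robustness conditions consist of two
independent choices, one about the bridges and one about the experiment.

\begin{thebibliography}{99}

\bibitem[Athey et~al.(2025)]{athey}
Athey, S., Chetty, R., Imbens, G.~W., and Kang, H. (2025).
The surrogate index: Combining short-term proxies to estimate long-term
treatment effects more rapidly and precisely.
\emph{Review of Economic Studies}. Also NBER Working Paper 26463.

\bibitem[Bennett et~al.(2022)]{bennett}
Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022).
Inference on strongly identified functionals of weakly identified functions.
arXiv:2208.08291.

\bibitem[Cui et~al.(2024)]{cui}
Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen~Tchetgen, E. (2024).
Semiparametric proximal causal inference.
\emph{Journal of the American Statistical Association}, 119:1348--1359.

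\bibitem[Dawid(1979)]{dawid}
Dawid, A.~P. (1979).
Conditional independence in statistical theory.
\emph{Journal of the Royal Statistical Society, Series B}, 41:1--31.

\bibitem[Ghassami et~al.(2022)]{ghassami}
Ghassami, A., Liu, C., Yang, A., Richardson, D., Shpitser, I., and
Tchetgen~Tchetgen, E. (2022).
Combining experimental and observational data for identification and estimation
of long-term causal effects. arXiv:2201.10743.

\bibitem[Hung and Chen(2026)]{hung}
Hung, T.-C. and Chen, Y.-C. (2026).
The proximal surrogate index: Long-term treatment effects under unobserved
confounding. arXiv:2601.17712, version of January 2026.

\bibitem[Imbens et~al.(2025)]{imbens}
Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2025).
Long-term causal inference under persistent confounding via data combination.
\emph{Journal of the Royal Statistical Society, Series B}, 87. arXiv:2202.07234.

\bibitem[Kallus and Mao(2020)]{kallusmao}
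Kallus, N. and Mao, X. (2020).
On the role of surrogates in the efficient estimation of treatment effects with
limited outcome data. arXiv:2003.12408.

\bibitem[Kallus et~al.(2021)]{kallus}
Kallus, N., Mao, X., Uehara, M., and Zhang, Z. (2021).
Causal inference under unmeasured confounding with negative controls:
A minimax learning approach. arXiv:2103.14029.

\bibitem[Liu and Ghassami(2026)]{liu}
Liu, J. and Ghassami, A. (2026).
Causal inference for long-term effects from separate treatment and outcome data.
arXiv:2612.00715.

\bibitem[Miao et~al.(2018)]{miao}
Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018).
Identifying causal effects with proxy variables of an unmeasured confounder.
\emph{Biometrika}, 105:987--993.

\bibitem[Robins et~al.(1994)]{robins}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994).
Estimation of regression coefficients when some regressors are not always
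observed.
\emph{Journal of the American Statistical Association}, 89:846--866.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky}
Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021).
Characterization of parameters with a mixed bias property.
\emph{Biometrika}, 108:231--238.

\bibitem[Su et~al.(2024)]{su}
Su, Z., Rytgaard, H.~C.~W., Ravn, H., and Eriksson, F. (2024).
Proximal indirect comparison. arXiv:2405.10773.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:lemma}

By \eqref{eq:chain}, Assumptions~\ref{as:proxy} and \ref{as:trans}(a) give
$W\ind(G,A,S,Z)\mid(U,X)$, and hence $W\ind L\mid V$.

Since $Y\ind G\mid V$, it remains to show that $Y\ind L\mid V$ within each
sample.
When $G=\gO$, the label reduces to $Z$, and this is Assumption~\ref{as:proxy}.
When $G=\gE$, it reduces to $A$.
By the third condition of Assumption~\ref{as:exp}, the law of $Y=Y_S$ given
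$(A,U,X)$ and $S=s$ is the law of $Y_s$ given $(A,U,X)$.
By the second condition, this law does not depend on $A$.
(The exceptional null set may vary with $s$.
This is harmless by Fubini's theorem, since $V$ has a density.)
\qed

\subsection{Proof of Theorem~\ref{thm:h}}\label{app:h}

Take $\rho=Y-h_0$.

\paragraph{Part 1}
Let $m(V)\equiv\EO[\rho\mid V]$, which lies in $L_2(P_{\gO})$.
By Assumption~\ref{as:proxy}, each of $Y$ and $W$ is independent of $Z$ given
$(V,G)$, so $m(V)=\EO[\rho\mid V,Z]$. Therefore
\[
  \EO[m(V)\mid Z,S,X]=\EO[\rho\mid Z,S,X]=0,
\]
and completeness gives $m(V)=0$ under $P_{\gO}$.

\paragraph{Part 2}
Each of $Y$ and $W$ is independent of $G$ given $V$, by
Assumption~\ref{as:trans}(b) and the first half of Lemma~\ref{lem:sep}.
So $\E[\rho\mid V,G]$ is a function of $V$ alone.
It vanishes on $\{G=\gO\}$ by Part 1, and hence almost surely by overlap.

\paragraph{Part 3}
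We now have $\E[\rho\mid V]=0$, so $\E[\rho\mid V,L]=0$ by \eqref{eq:mean}.
Averaging gives $\EE[\rho\mid A,X]=0$.
By \eqref{eq:rand}, this says that $\EE[Y(a)\mid X]=\bar h_0(a,X)$.
Under $P_{\gE}$, both integrands in the theorem therefore have conditional mean
$\EE[Y(1)-Y(0)\mid X]$ given $X$.
\qed

\subsection{Proof of Theorem~\ref{thm:q}}\label{app:q}

Take $\omega_a=\beta q_{a,0}-\alpha_a$, and clear the denominator in
\eqref{eq:ratio}.
The two sides become the densities of $(R,S,X)$ under the weighted measures
$\beta q_{a,0}\,dP$ and $\alpha_a\,dP$.
Thus, for both $R=W$ and $R=U$,
\begin{equation}\label{eq:moment}
  \eqref{eq:ratio}\text{ holds}
  \quad\Longleftrightarrow\quad
  \E[\omega_a\mid R,S,X]=0.
\end{equation}

\paragraph{Part 1}
Let $n(V)\equiv\E[\omega_a\mid V]$.
Since $W\ind L\mid V$, we have $n(V)=\E[\omega_a\mid V,W]$. Therefore
\begin{equation}\label{eq:n}
  \E[n(V)\mid W,S,X]=\E[\omega_a\mid W,S,X]=0.
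\end{equation}
The function $p_a(X)n(V)$ lies in $L_2(P)$, because $p_a(X)\alpha_a$ is bounded.
Applying completeness to it gives $n(V)=0$.
By \eqref{eq:moment} with $R=U$, this is the claim.

\paragraph{Part 2}
Equation \eqref{eq:product} with $h=0$ now gives $\E[\omega_aY]=0$.
By \eqref{eq:rand}, this reads $\EO[q_{a,0}Y]=\EE[Y(a)]$.
\qed

\paragraph{The Reading in Remark~\ref{rem:reading}}
Only the step from \eqref{eq:n} to $n(V)=0$ changes.
Let $g(V)\in L_2(P_{\gO})$ be the left side of \eqref{eq:ratio} minus the right
side, for $R=U$.
Then $n(V)=g(V)\,\E[\beta\mid V]=\E[\beta g(V)\mid V,W]$.
So \eqref{eq:n} says that $\EO[g(V)\mid W,S,X]=0$.
Completeness under $P_{\gO}$ gives $\beta g(V)=0$, and hence $n(V)=0$.

\subsection{Proof of Theorem~\ref{thm:mr}}\label{app:mr}

Put $\tilde p_1\equiv e$, $\tilde p_0\equiv1-e$ and $b_a\equiv\bar h(a,X)$.
Since $\frac{A-e}{e(1-e)}=\frac{A}{e}-\frac{1-A}{1-e}$, we have
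$\varphi(\eta)=\varphi_1-\varphi_0$, where
\begin{align*}
  \varphi_a
  &\equiv\frac{p_a}{\tilde p_a}\,\alpha_a(h-b_a)
    +\frac{\one{G=\gE}}{\pi_0}\,b_a+\beta q_a\rho\\
  &=\alpha_aY+\omega_a\rho
    +\Bigl(\frac{p_a}{\tilde p_a}-1\Bigr)\alpha_a(h-b_a)
    +\Bigl(\frac{\one{G=\gE}}{\pi_0}-\alpha_a\Bigr)b_a .
\end{align*}
Each of the last three terms has mean zero given $X$.
For $\omega_a\rho$, this follows from \eqref{eq:product}, since under (i) we have
shown that $\E[\rho\mid V]=0$ or $\E[\omega_a\mid V]=0$.
For the next term it follows from (ii), since either $\tilde p_a=p_a$ or
$b_a=\EE[h\mid A=a,X]$.
For the last term it follows from the definition of $p_a$.
Hence $\E[\varphi(\eta)]=\E[(\alpha_1-\alpha_0)Y]=\tau_0$ by \eqref{eq:rand}.
\qed

\section{Connection to the Printed Hypotheses of Hung and Chen}
\label{app:examples}

These examples justify the amendments in Section~\ref{sec:reading}.
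In each, $A$ and $G$ are independent fair coins, there is no direct effect, and
any variable not mentioned is constant.
The examples in the first three subsections satisfy HC's Assumptions 2--8 as
printed, yet the formula of Theorem~\ref{thm:h}(3) fails.

\subsection{Randomization}

Let $S(0)$ and $S(1)$ be two further independent fair coins.
Let $Y_1=0$.
Given the four coins, let $Y_0$ be Bernoulli with mean
\[
  \tfrac12\ \text{ if }S(0)=0,\qquad
  1\ \text{ if }(S(0),S(1))=(1,0),\qquad
  A\ \text{ if }(S(0),S(1))=(1,1).
\]
In the last stratum, $Y(a)=Y_{S(a)}=0$ for both $a$.
So $A$ is independent of $(Y(0),Y(1),S(0),S(1))$.
Whatever the value of $S$, the mean of $Y_0$ given $(A,S)$ is $1/2$ when $A=0$
and $3/4$ when $A=1$.
Thus $S\ind(Y_0,Y_1)\mid A$, although $Y_0$ depends on $A$.
Here $\tau_0=3/8-1/4=1/8$.
The formula returns $0$, because $S$ is independent of $A$.

\subsection{Completeness}\label{app:complete}

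Let $U$ be a further independent fair coin, and set $S(a)=\max(a,U)$ and
$Y_s=U$. Then $\tau_0=0$.
We have $\E[g(U)\mid S=0]=g(0)$ and $\E[g(U)\mid S=1]=(g(0)+2g(1))/3$, so both
completeness conditions hold for functions of $U$ alone.
The outcome bridge is $h_0=2S/3$, and the formula returns $1/3$.
So does the formula of Theorem~\ref{thm:q}(2), with $q_{a,0}=f(S\mid A=a)/f(S)$.

Now add the proxy $Z=\one{G=\gE}U$.
In the pooled population, $\E[g(V)\mid Z,S]=0$ forces $g(V)=0$.
The observational sample is unchanged, so the formula still returns $1/3$.
Pooled completeness of $Z$ is therefore not enough.

\subsection{Overlap}

Let $S(a)=a\one{G=\gE}$ and $Y_s=cs$ for a constant $c\ne0$.
Then $\tau_0=c$, but $h_0=0$ is an outcome bridge.
Indeed, the law of the observed data does not depend on $c$.

\subsection{Inherited Hypotheses}

The first example in Appendix~\ref{app:complete} shows that
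Theorem~\ref{thm:h}(2) and Theorem~\ref{thm:mr} fail without the completeness
they inherit.
For Theorem~\ref{thm:q}(1), let $U=W=Z$ be a fair coin when $G=\gO$, and let
$(U,W,Z)=(0,1,0)$ when $G=\gE$, independently of $A$.
Assumptions~\ref{as:proxy}, \ref{as:q} and \ref{as:cw} hold with $q_{a,0}=2Z$,
but Assumption~\ref{as:trans}(a) does not.
For $R=U$, the left side of \eqref{eq:ratio} is $2U$ and the right side is
$2(1-U)$.

\end{document}
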